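# A Pigeonhole Proof of Universal Approximation for W-Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

W-Asymmetric networks break parameter symmetries by freezing a few weights of every neuron at random values. Lim, Putterman, Walters, Maron and Jegelka showed that these networks remain universal approximators when each neuron has $o(n^{1/4})$ fixed weights, where $n$ is the width. Their proof uses an error-correcting construction on blocks of 24 rows. In this work, we replace that construction by one use of the pigeonhole principle and one use of Markov's inequality. The new proof applies to the same architecture, tolerates $o(n^{1/2})$ fixed weights of arbitrary value, and needs only the first mask to be random. One further union bound extends the range to $o(n/\log n)$.

## 1 Introduction

Many different parameter vectors of a neural network describe the same function. To study how this redundancy affects deep learning, Lim et al. [1] introduced W-Asymmetric networks, in which $k=n_{\mathrm{fix}}$ incoming weights of each neuron are untrainable constants. Their main theorem says that this restriction preserves universal approximation (Theorem 2 of [1], stated formally in their Appendix B.3).

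The difficulty is that an unwanted neuron cannot be disconnected, because some of its outgoing weights may be fixed. The proof in [1] handles this by simulating each linear map of a standard network with two Asymmetric layers, whose rows are arranged so that their errors cancel. We instead make two observations:

1. If every function computed in a layer is computed there at least $k+1$ times, then $k$ fixed weights place no restriction on a neuron of the next layer.
2. Only a few neurons of the first layer are affected by their fixed weights. The other neurons can copy them, so that observation 1 applies.

The complete proof is in Appendix A.1. Its only input from approximation theory is the classical theorem for standard two-layer networks, which is also the starting point of [1].

## 2 Background and Definitions

A *W-Asymmetric linear map* has the matrix $M\odot \mathbf W+(1-M)\odot \mathbf F$, where $\mathbf W$ is trainable, $\mathbf F$ is constant, and the binary mask $M$ has $k$ zeros in each row. The positions of the zeros are sampled uniformly, and independently for different rows. In [1] the entries of $\mathbf F$ are Gaussian. Here they may be any real numbers.

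As in [1], the network $f_\theta$ consists of four such maps, with dimensions
$$n\to 24n\to n\to 24n\to 1,$$
and applies an elementwise nonlinearity $\eta$ in its three hidden layers. An input $x\in\mathbb R^D$ is padded with zeros to $[x;0]\in\mathbb R^n$. We regard the preactivation and the output of each neuron as functions of $x$. Biases are trainable, as in Section 4.3 of [1], and the main proof uses them only in the first layer. The nonlinearity is assumed to satisfy
$$\eta(t)-\eta(-t)=t, \tag{1}$$
which holds for ReLU, GELU and swish.

Call $\eta$ *universal* if, for every compact $\Omega\subset\mathbb R^D$, every continuous function on $\Omega$ is a uniform limit of standard two-layer MLPs
$$g(x)=\sum_{j=1}^m a_j\,\eta(w_j\cdot x+b_j). \tag{2}$$
The classical theorem states that **every continuous nonpolynomial $\eta$ is universal** ([2]; [3, Theorem 3.1]).

The formal statement in [1] mentions neither biases nor regularity of $\eta$, but its appeal to the classical theorem presupposes both. We explain at the end of Appendix A.1 why neither can be dropped in general.

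## 3 Related Work

**Expressivity of Asymmetric networks.** The only earlier proof that we know is that of Lim et al. [1]. We keep two of their ideas: passing a signal through $\eta$ by means of (1), and offsetting a fixed weight by a trainable weight on a duplicate neuron. They use three duplicates, which suffice with high probability. Bürgin et al. [4] characterize the functions that a single Asymmetric neuron can realize on inputs from a subspace, and note that correlated inputs can compensate for masked ones. Our Lemma 1 is an elementary instance of this.

**Duplicating neurons.** Copying a neuron and dividing its outgoing weights among the copies is a standard way to widen a network without changing its function [5, 6]. Ma et al. [7] state the general rule, namely that only the total weight from each set of copies matters. Gadhikar et al. [8] use copies to embed a target network in a randomly pruned one, with a union bound ensuring that some edge from each set of copies survives. We borrow that bound for Proposition 1(b).

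In a pruned network the masked weights are zero, so unwanted neurons can be ignored. The step that we add to these works is to duplicate the *unwanted* neurons as well, and to do so often enough that the later masks become irrelevant.

## 4 Universal Approximation

### 4.1 Duplication Approach (Redundant Layers)

Call a hidden layer *redundant* if each function computed by one of its neurons is computed by at least $k+1$ of its neurons. Say that a layer *spans* $u$ if $u$ is a linear combination of the functions that it computes.

A neuron that reads from a redundant layer has a trainable weight on some copy of every function in that layer, so it behaves like a fully trainable neuron. In particular, we can make the next layer redundant too. Only the first hidden layer needs attention. There, on average, at most $24Dk$ neurons have a fixed weight on a coordinate of $x$. Copying each of them $k$ times takes $O(Dk^2)$ neurons, out of the $24n$ available. In Appendix A.1, we turn this count into the following result.

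**Theorem 1 (Informal).** *Fixing $o(n^{1/2})$ randomly placed weights per neuron preserves universal approximation with probability tending to $1$, whatever values the fixed weights take.*

Table 1 compares the two arguments.

| | Lim et al. [1] | This work |
|---|---|---|
| Construction | Blocks of 24 rows, split into halves with disjoint fixed positions, with signed sums of correction vectors | At least $k+1$ neurons per function |
| Events to exclude | Three consecutive fixed entries in a row; two intersecting pairs of rows in a block | Too many affected neurons in the first layer |
| Masks whose randomness is used | All four | The first |
| Range of $k$ | $o(n^{1/4})$ | $o(n^{1/2})$ |

*Table 1: Ingredients of the two proofs.*

### 4.2 Extension to Other Settings

Small changes to the argument give three further statements, which we prove in Appendix A.2. The conclusion holds with probability $1$ for all sufficiently large widths. If all masks are random, then $k$ may be $o(n/\log n)$. Finally, the identity (1) is unnecessary for continuous nonpolynomial $\eta$. The main proof uses none of these.

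## 5 Discussion

The proof locates the effect of fixed weights on expressivity in the first layer, because the input coordinates are the only signals that the network cannot duplicate before reading them. The factor 24 plays no role, and we keep it only to match [1]. Our networks contain many identical neurons even though the architecture is asymmetric. This agrees with the finding of [4] that symmetries removed from an architecture can reappear on low-dimensional representations.

## A Proofs of Theoretical Results

### A.1 Proof of Universal Approximation

**Theorem 2.** *Suppose that $\eta$ satisfies (1) and is universal (for instance, continuous and nonpolynomial), and that $k=k(n)\in o(n^{1/2})$. Let $f_{\mathrm{target}}$ be a continuous real function on a compact set $\Omega\subset\mathbb R^D$, and let $\varepsilon,\delta>0$. Then for all sufficiently large $n$, with probability at least $1-\delta$, the network of Section 2 has parameters $\theta$ such that*
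$$|f_\theta([x;0])-f_{\mathrm{target}}(x)|<\varepsilon\qquad\text{for all }x\in\Omega .$$
*Only the first mask needs to be random. The other masks, with $k$ zeros per row, and all fixed values may be arbitrary.*

The theorem of [1] is the case $k\in o(n^{1/4})$, with random masks and Gaussian fixed values.

#### A.1.1 Proof sketch

We approximate the target by a standard MLP $g$, and make each hidden layer in turn redundant with $g$ in its span. The output neuron can then compute $g$ exactly.

#### A.1.2 Fitting a Linear Combination with One Asymmetric Neuron

**Lemma 1.** *If a redundant layer spans $u$, then any neuron of the next layer can be given preactivation $u$ by a choice of its own trainable weights, with zero bias.*

*Proof.* Write $u=\sum_j c_jh_j$, where the $h_j$ are all the distinct functions computed by the layer. For each $j$, the neuron has at least $k+1$ incoming weights from neurons that compute $h_j$, and at most $k$ of these are fixed. Choose the trainable ones so that the weights in this group sum to $c_j$. ∎

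#### A.1.3 Fitting a Standard MLP with an Asymmetric MLP

Choose $g$ of the form (2), with $m\ge1$, such that $|g-f_{\mathrm{target}}|<\varepsilon$ on $\Omega$. Note that $m$ does not depend on $n$. Take $n$ large enough that $n\ge\max(D,\,2k+2)$.

Call a neuron of the first hidden layer *stuck* if one of its first $D$ incoming weights is fixed, and *free* otherwise. The other $n-D$ inputs are zero, so a free neuron can compute any function $\eta(w\cdot x+b)$. Let $s$ be the number of stuck neurons, and suppose for now that
$$(k+1)(s+m)\le 24n. \tag{3}$$

**Constructing the first layer.** Set the trainable parameters of each stuck neuron to zero. It then computes some function $\eta(w\cdot x)$, and we assign $k$ free neurons to compute that same function. To each of the $m$ functions $\eta(w_j\cdot x+b_j)$ we assign $k+1$ further free neurons. This requires $ks+(k+1)m$ free neurons, which by (3) is at most the number $24n-s$ available. Let any remaining neurons compute $\eta(w_1\cdot x+b_1)$. The layer is now redundant and spans $g$.

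**Constructing the other layers.** By Lemma 1, we can give $k+1$ neurons of the second hidden layer the preactivation $g$, and give the rest, of which there are at least $k+1$, the preactivation $-g$. This layer is redundant, and it spans $\eta(g)-\eta(-g)=g$. Do the same in the third hidden layer. Applying Lemma 1 to the output neuron then gives $f_\theta([x;0])=g(x)$ for all $x$.

**Conclusion.** Each weight of the first layer is fixed with probability $k/n$. So each of its $24n$ neurons is stuck with probability at most $Dk/n$, and $\mathbb E[s]\le 24Dk$. By Markov's inequality,
$$\mathbb P\big[\text{(3) fails}\big]\le\frac{(k+1)(24Dk+m)}{24n}.$$
Since $k\in o(n^{1/2})$, this is less than $\delta$ for all large $n$. This proves Theorem 2. ∎

#### On biases and regularity

If all $b_j$ vanish, our construction uses no biases. For general targets and $\eta(0)=0$, as with ReLU, some biases are necessary, since otherwise $f_\theta(0)=0$ for every $\theta$.

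If $\eta(0)\neq0$, Theorem 2 holds with no biases at all. Build the first layer from the $2D+1$ functions $\eta(\pm x_i)$ and $\eta(0)$, in place of the $m$ terms of $g$. By (1), it spans every affine function. Once $n\ge(k+1)m$, Lemma 1 lets the second layer compute the $m$ functions $\eta(w_j\cdot x+b_j)$ redundantly. The rest of the proof is unchanged.

Some regularity of $\eta$ is also necessary. The function $\eta(t)=t/2+\mathbf 1_{\{t=0\}}$ is nonpolynomial and satisfies (1). However, if $u$ agrees almost everywhere with an affine function, then so does $\eta(u)$. Every network with this nonlinearity is therefore affine almost everywhere, and such networks cannot approximate $x^2$ uniformly on $[0,1]$.

### A.2 Proofs for the Extensions

**Proposition 1.** *Theorem 2 admits each of the following modifications.*

*(a) Fix $D$ and sample one network for each $n$. With probability $1$, for every $\Omega$, $f_{\mathrm{target}}$ and $\varepsilon$, the required $\theta$ exists for all sufficiently large $n$.*

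*(b) If all four masks are sampled independently, then $k\in o(n/\log n)$ suffices.*

*(c) If $\eta$ is continuous and nonpolynomial, then (1) may be omitted.*

*Proof.* (a) The rows of the first mask are independent, so $\mathbb E[2^s]\le(1+Dk/n)^{24n}\le e^{24Dk}$. Since $k\in o(n^{1/2})$, for large $n$ we get
$$\mathbb P\big[(k+1)s>12n\big]\le e^{24Dk}\,2^{-12n/(k+1)}\le e^{-\sqrt n}.$$
By the Borel–Cantelli lemma, almost surely $(k+1)s\le12n$ for all large $n$. On this event, for every $m$, condition (3) holds for all large $n$.

(b) Run the construction with $r=\lceil\ln n\rceil$ in place of $k+1$, so that each stuck neuron gets $r-1$ copies. Condition (3) becomes $r(s+m)\le 24n$, which fails with probability at most $r(24Dk+m)/(24n)\to0$. When it holds and $n\ge2r$, the construction partitions each hidden layer into groups of at least $r$ neurons that are assigned a common function. We can choose these partitions using only the first mask.

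The proof of Lemma 1 requires only that each neuron have a trainable weight from each group of the preceding layer. Given the first mask, this fails for a particular neuron and group with probability at most $(k/n)^r$, which is at most $n^{-3}$ once $k/n\le e^{-3}$. There are $O(n^2)$ such pairs, so the probability that any of them fails tends to $0$.

(c) Choose $g$ within $\varepsilon/2$ of $f_{\mathrm{target}}$, and put $R=\max_\Omega|g|$. By universality in dimension one, there is a function $\varphi(t)=\sum_{i=1}^q c_i\eta(\alpha_it+\beta_i)$ with $|\varphi(t)-t|<\min(1,\varepsilon/4)$ for $|t|\le R+1$. Take $n\ge(k+1)q$ and build the first layer as before.

Using Lemma 1 and the biases, fill the second layer with the preactivations $\alpha_ig+\beta_i$, each occurring at least $k+1$ times. This layer is redundant and spans $\varphi(g)$. Repeating the step makes the third layer redundant with $\varphi(\varphi(g))$ in its span. The output neuron can compute this function, which is within $\varepsilon/2$ of $g$ on $\Omega$. ∎

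### A.3 Computation Graph Automorphisms

For completeness, we also prove the other theorem of [1], their Theorem 1. The argument merges their two inductions and needs no new idea. With $\mathbf F=0$, the computation graph has one directed edge for each trainable weight.

**Proposition 2.** *If the rows of each mask are nonzero and pairwise distinct, then the only automorphism of the computation graph that fixes every input node is the identity.*

*Proof.* Suppose that such an automorphism $\tau$ moves a node, and choose a moved node $v$ in the earliest possible layer. Then $\tau$ fixes the in-neighbors of $v$, so $v$ and $\tau(v)$ have the same nonempty set of in-neighbors. Hence they lie in the same layer and have equal mask rows, which forces $\tau(v)=v$, a contradiction. ∎

## B Limitations

Like the theorem of [1], our results assert that suitable parameters exist, and say nothing about finding them by training. We bypass, and do not reprove, the intermediate claim of [1] that two Asymmetric layers can fit an arbitrary $n\times n$ linear map. That route spends a constant number of neurons on each term of $g$, whereas ours spends $k+1$, so it can give a smaller width when $m$ is very large relative to $k$. The theorem itself asserts no bound on the width. Our argument does not address the $\sigma$-Asymmetric networks of [1], whose nonlinearity is not elementwise.
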